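# Optimal Hereditary Locality Gaps for k-Median and Facility Location, Assuming P ≠ NP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Arya et al. proved a locality gap of $3+2/p$ for metric $k$-median with $p$-swaps, and of 3 for metric uncapacitated facility location with adds, drops and swaps. We ask whether another neighborhood, perhaps exponentially large but searchable in polynomial time, has a gap below 3. Unless P = NP, the answer is no for both problems, for every neighborhood defined independently of the clients and the facility costs. The same bound holds for any polynomial-time improvement procedure whose guarantee is *hereditary*, that is, valid for every union of clusters of a local optimum.

For facility location we also consider procedures that scale the facility costs by a rational $\delta\ge1$. Assuming P ≠ NP, their best hereditary gap is exactly $\max\{\delta,1+2/\delta\}$. It is attained by a new operation that drops one facility and opens many. At $\delta=2$ this gives 2, where scaled adds, drops and swaps give $1+\sqrt2$.

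## 1. INTRODUCTION

In a facility location problem we open some facilities in a metric space, and each client pays its distance to the nearest one. The $k$-median problem allows $k$ open facilities. Uncapacitated facility location (UFL) allows any number, but charges for each. Local search attacks these problems by moving to a cheaper solution for as long as it can find one. Its *locality gap* is the worst ratio between the cost of a solution at which it stops and the optimum.

Following Korupolu, Plaxton and Rajaraman [15], Arya et al. [3] determined the gaps of the standard neighborhoods. For $k$-median, exchanging up to $p$ facilities gives $3+2/p$. For UFL, adding, dropping or swapping one facility gives 3, which becomes $1+\sqrt2$ when the facility costs are scaled. Their tight examples, however, defeat only these particular neighborhoods. The same paper uses a knapsack routine to search an exponential neighborhood for a capacitated problem, and Charikar and Guha [4] search one for UFL. Could a device of this kind take the gap below 3?

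The question needs some care. A procedure may ignore the current solution, run an approximation algorithm, and move to its output if that is cheaper. The approximation thresholds are $1+2/e$ for $k$-median and about $1.463$ for UFL: the hardness results are in [13, 10], and matching algorithms appear in the recent preprints [17, 12]. So hardness of approximation cannot explain the number 3.

Such a procedure, though, lacks a basic property of local search. A local optimum for $p$-swaps is good in every part: any $r$ of its clusters form a $(3+2/p)$-approximate $r$-median solution for their own clients. We call the worst ratio over all parts the *hereditary gap*. It equals the locality gap for every *fixed* neighborhood, meaning one defined independently of the clients and the facility costs (Lemma 2.1). It also remains meaningful for procedures that depend on the data in arbitrary ways.

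Guarantees of this kind have been noticed before. Cohen-Addad and Schwiegelshohn [7] and Makarychev and Makarychev [16] apply the $p$-swap analysis to the portion in which two solutions differ. Consistency under restriction to a union of clusters is the locality axiom of Ackerman, Ben-David and Loker [1]. The model for a lower bound against all efficient local search is the theorem of Papadimitriou and Steiglitz [19] on the non-metric traveling salesman problem. For $k$-median and UFL we know of no such bound above the approximation thresholds.

**Our Results:** All distances are metric, and the lower bounds on gaps assume P ≠ NP.

1. For $k$-median and any $\alpha<3$, it is NP-hard to tell whether a given solution is the unique optimum or has a part that can be improved by a factor greater than $\alpha$. So every polynomial-time procedure that moves only to cheaper solutions has hereditary gap at least 3. In particular, every fixed neighborhood searchable in polynomial time has locality gap at least 3, and the limit of $3+2/p$ is best possible. Cohen-Addad et al. [6] reach $2.836+\varepsilon$ by searching on a modified objective. Our bound shows that enlarging the fixed neighborhood could not have achieved this.

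2. For UFL the same lower bound of 3 holds. Thus the add, drop and swap neighborhood is exactly optimal in both senses.

3. For UFL with facility costs scaled by a rational $\delta\ge1$, the best hereditary gap of a polynomial-time procedure is exactly $\max\{\delta,1+2/\delta\}$. The best scaling is $\delta=2$, with gap 2. The operation that attains this depends on the clients.

Section 2 gives the definitions. Section 3 proves a hardness result for a covering problem and applies it to $k$-median. Section 4 presents the new operation for UFL and the matching lower bound. Section 5 lists open problems.

## 2. NOTATION AND PRELIMINARIES

Let $F$ be the facilities, $C\neq\emptyset$ the clients, and $c_{ij}$ the metric distances on $F\cup C$. Write $d(j,X)=\min_{i\in X}c_{ij}$, with $d(j,\emptyset)=\infty$, and $x^+=\max\{x,0\}$. Facility $i$ costs $f_i\ge0$, and $f(X)=\sum_{i\in X}f_i$. In UFL every nonempty $S\subseteq F$ is feasible. In $k$-median all $f_i$ are zero and the feasible sets are those of size $k$. For a rational constant $\delta\ge1$, put

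$$\mathrm{cost}(S)=f(S)+\sum_{j\in C}d(j,S),\qquad \Phi(S)=\delta f(S)+\sum_{j\in C}d(j,S).$$

The search is guided by $\Phi$, and the result is judged by its cost. The two agree for $k$-median and when $\delta=1$.

A *procedure* is a deterministic polynomial-time algorithm that receives an instance and a feasible $S$. It either returns a feasible $S'$ with $\Phi(S')<\Phi(S)$, or *stops at* $S$. Only the time for one step is restricted, not the number of steps.

Let $s_j=d(j,S)$. Assign each client to a nearest facility of $S$, breaking ties by a fixed order, and let $N_S(T)$ be the clients assigned to $T\subseteq S$. A *part* of $S$ is a nonempty $T\subseteq S$. A *replacement* for $T$ is a nonempty $O\subseteq F$, with $|O|\le|T|$ in the case of $k$-median. The *hereditary gap* of a procedure is the least $\alpha$ such that

$$f(T)+\sum_{j\in N_S(T)}s_j\ \le\ \alpha\Big(f(O)+\sum_{j\in N_S(T)}d(j,O)\Big)\tag{1}$$

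whenever it stops at $S$, for all parts $T$ and replacements $O$. Requiring (1) only for $T=S$ defines the locality gap.

A *fixed neighborhood* assigns to $S$ a family $\mathcal N(S)$ of feasible solutions that depends only on $S$, $F$ and the distances within $F$. The family may have any size. It is *searchable* if some procedure returns a member of $\mathcal N(S)$ with smaller $\Phi$ whenever one exists, and stops otherwise.

**Lemma 2.1.** *The hereditary gap of a searchable fixed neighborhood equals its locality gap.*

*Proof.* Let $\alpha$ be the locality gap, $S$ a local optimum and $T$ a part. We must prove (1). Form a new instance by deleting the clients outside $N_S(T)$, making the facilities of $S\setminus T$ free, and placing $H$ clients at each of these facilities. Denote its objective by $\Phi'$. The family $\mathcal N(S)$ is unchanged.

Suppose $S'\in\mathcal N(S)$ has $\Phi'(S')<\Phi'(S)$. If $H$ is large enough, $S'$ has a facility at distance zero from each member of $S\setminus T$. So in the original instance it serves every $j\notin N_S(T)$ at cost at most $s_j$. With $W=\delta f(S\setminus T)+\sum_{j\notin N_S(T)}s_j$, we get

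$$\Phi(S')\le\Phi'(S')+W<\Phi'(S)+W=\Phi(S),$$

a contradiction. Thus $S$ is a local optimum of the new instance, where its cost is the left side of (1). Comparing it with $O\cup(S\setminus T)$, padded to size $k$ if necessary, gives (1). ∎

By [3] and Lemma 2.1, $p$-swaps have hereditary gap $3+2/p$ for $k$-median. Likewise, adds, drops and swaps have hereditary gap 3 for UFL with $\delta=1$.

Our reductions start from *label cover*. An instance is a biregular bipartite graph on $U\cup V$, label sets $[R]$ for $U$ and $\Sigma$ for $V$, and a map $\pi_{vu}:\Sigma\to[R]$ for each edge. A labeling satisfies an edge if $\pi_{vu}$ sends the label of $v$ to that of $u$. We use the following consequence of the PCP theorem [2] and parallel repetition [20]; see [8] for the regular form.

**Theorem 2.2.** *For every $\eta>0$ there are $R$ and $\Sigma$, depending only on $\eta$, and a polynomial-time reduction from 3SAT to label cover with these label sets, such that the following holds. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$ fraction of them.*

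We may increase $R$ by adding labels that no map uses.

## 3. THE K-MEDIAN PROBLEM

### 3.1 A covering problem

A *group system* consists of a ground set $Q$ and a collection $G$ of groups. Each group is a list of $D$ subsets of $Q$. For $O\subseteq Q$, let $\mathrm{cov}_g(O)$ be the fraction of the sets of $g$ that meet $O$. Groups will become clusters, their sets will become clients, and $Q$ will be a supply of unopened facilities.

**Lemma 3.1 (Covering).** *Let $1/\varepsilon\ge5$ be a fixed integer. A 3SAT formula can be transformed in polynomial time into a group system and an integer $K$, with $\varepsilon K$ a positive integer, such that:*

1. *If the formula is satisfiable, there are $O\subseteq Q$ and $T\subseteq G$ with $|O|=\varepsilon K$, $|T|=K$, and $\mathrm{cov}_g(O)=1$ for all $g\in T$.*
2. *Otherwise, every $O\subseteq Q$ satisfies*
$$\sum_{g\in G}\big(\mathrm{cov}_g(O)-\varepsilon\big)^+\le\frac{|O|}2.\tag{2}$$

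The difficulty is that (2) must hold for sets of every size. In a reduction from one label cover instance, choosing many labels per vertex can cover groups at the same rate as a satisfying labeling does. We therefore superimpose many instances with rapidly growing label sets. A satisfying labeling gains in all of them at once. A long list of labels gains appreciably only where the number of labels is close to its length.

### 3.2 The construction

Let $M=8/\varepsilon$ and $R_0=1$. For each *level* $\ell=1,\dots,M$ in turn, put

$$\eta_\ell=\frac{\varepsilon^2}{2MR_{\ell-1}^2},\qquad J_\ell=\frac{4MR_{\ell-1}}{\varepsilon^2}.$$

Apply Theorem 2.2 to the formula with $\eta=\eta_\ell$. This gives an instance on $U_\ell\cup V_\ell$ with label sets $[R_\ell]$ and $\Sigma_\ell$, where we may assume $R_\ell\ge2R_{\ell-1}$. The numbers $\eta_\ell$, $J_\ell$, $R_\ell$ and $|\Sigma_\ell|$ depend only on $\varepsilon$.

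A *slot* is a pair $(\ell,i)$ with $i\in[J_\ell]$. A *site* $x$ specifies a vertex $x_{\ell i}\in V_\ell$ for every slot. For divisibility, it also has a dummy coordinate with $8\prod_\ell J_\ell|U_\ell|$ possible values. Let $X$ be the set of all sites. The ground set $Q$ consists of the pairs $(x,\sigma)$, where $x\in X$ and $\sigma$ specifies a label $\sigma_{\ell i}\in\Sigma_\ell$ for every slot.

For each slot $(\ell,i)$, vertex $u\in U_\ell$ and label $a\in[R_\ell]$, we form a group $(\ell,i,u,a)$. It has one set for each site $x$ such that $v=x_{\ell i}$ is adjacent to $u$, namely

$$\{(x,\sigma):\ \pi_{vu}(\sigma_{\ell i})=a\}.\tag{3}$$

We put $|X|/(8J_\ell|U_\ell|)$ copies of this group in $G$. All groups of one level have equally many sets. Let $D$ be the product of these $M$ numbers, and repeat the sets of each group equally often so that it has $D$ sets. Finally, let $K=M|X|/8=|X|/\varepsilon$. For fixed $\varepsilon$ the construction takes polynomial time.

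### 3.3 The analysis

*Proof of Lemma 3.1.* Suppose the formula is satisfiable, and fix a satisfying labeling at every level. For each site $x$, put in $O$ the pair $(x,\sigma)$ in which $\sigma_{\ell i}$ is the label of $x_{\ell i}$. Let $T$ contain all copies of the groups $(\ell,i,u,a)$ in which $a$ is the label of $u$. Then $|O|=|X|=\varepsilon K$ and $|T|=M|X|/8=K$, and $O$ meets every set of every group in $T$.

Now suppose the formula is unsatisfiable, and fix any $O\subseteq Q$. Let $q(x)$ be the number of elements of $O$ with site $x$, and let $\nu=|O|/|X|$ be the average of $q$. The left side of (2) equals

$$\frac{|X|}8\sum_{\ell=1}^M\ \mathbb E_{i,u}\sum_{a\in[R_\ell]}\big(\mathrm{cov}_{(\ell,i,u,a)}(O)-\varepsilon\big)^+,\tag{4}$$

where $i\in[J_\ell]$ and $u\in U_\ell$ are uniform. It suffices to bound the sum over $\ell$ by $4\nu$.

At level $\ell$, call a site *light* if $1\le q(x)\le R_{\ell-1}$, and *heavy* if $q(x)>R_{\ell-1}$. Split each coverage according to the sites of the sets that are met, as $\mathrm{cov}=\mathrm{cov}^{\rm light}+\mathrm{cov}^{\rm heavy}$. Then

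$$(\mathrm{cov}-\varepsilon)^+\le\mathrm{cov}^{\rm heavy}+(\mathrm{cov}^{\rm light}-\varepsilon)^+.$$

For fixed $\ell,i,u,x$, the sets (3) for different $a$ are disjoint. Hence $O$ meets at most $\min\{q(x),R_\ell\}$ of them.

*Heavy sites.* Choose $u$ uniformly, and then $x$ uniformly among the sites with $x_{\ell i}$ adjacent to $u$. By biregularity, $x$ is uniform on $X$. So the heavy terms of all levels add up to at most

$$\mathbb E_x\sum_{\ell:\ R_{\ell-1}<q(x)}\min\{q(x),R_\ell\}.$$

For a given $x$, the levels with $R_\ell<q(x)$ contribute at most $2q(x)$, because $R_\ell$ at least doubles at each level. At most one level has $R_{\ell-1}<q(x)\le R_\ell$, and it contributes $q(x)$. The heavy terms therefore total at most $3\nu$.

*Light sites.* Fix $\ell$, write $L=R_{\ell-1}$, and let $\mu\le\nu$ be the fraction of sites that are light. Call $(i,u)$ *exposed* if $\mathrm{cov}^{\rm light}_{(\ell,i,u,a)}(O)>\varepsilon$ for some $a$, and let $\beta$ be the fraction of pairs that are exposed. Only exposed pairs contribute, and $\sum_a\mathrm{cov}^{\rm light}\le L$ for every pair. So the light terms of this level total at most $L\beta$. We claim that

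$$L\beta\le\mu/M.\tag{5}$$

First let $\mu>\varepsilon/2$. Here we use the usual random decoding of lists, as in [8]. Fix $i$, and give each $u$ with $(i,u)$ exposed a label $a$ that witnesses this. To label $v\in V_\ell$, pick a uniform site $x$ with $x_{\ell i}=v$. If it is light, pick a uniform element $(x,\sigma)$ of $O$ with this site, and use $\sigma_{\ell i}$. All remaining labels are arbitrary.

If $(i,u)$ is exposed, a uniform edge at $u$ is satisfied with probability at least $\varepsilon/L$. Theorem 2.2, averaged over $i$, now gives $\beta\varepsilon/L\le\eta_\ell$. Thus

$$L\beta\le L^2\eta_\ell/\varepsilon=\varepsilon/(2M)<\mu/M.$$

Next let $\mu\le\varepsilon/2$. Here we use the fact, familiar from [9], that a random one of many independent coordinates says little about an event. Let $\chi$ indicate that a uniform site $x$ is light, and put

$$h_i(v)=\mathbb E[\chi\mid x_{\ell i}=v]-\mu.$$

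The variables $h_i=h_i(x_{\ell i})$ are independent with mean zero, and $\mathbb E[(\chi-\mu)h_i]=\mathbb E[h_i^2]$. Expanding $\mathbb E[(\chi-\mu-\sum_ih_i)^2]\ge0$ gives

$$\sum_i\mathbb E[h_i^2]\le\mathrm{Var}(\chi)\le\mu.$$

If $(i,u)$ is exposed, the average of $h_i$ over the neighbors of $u$ exceeds $\varepsilon-\mu\ge\varepsilon/2$. The average of $h_i^2$ over them is then at least $\varepsilon^2/4$. By biregularity, $\beta\varepsilon^2/4\le\mu/J_\ell$, which is (5).

By (5), the light terms of the $M$ levels total at most $\nu$. Hence (4) is at most $4\nu|X|/8=|O|/2$. ∎

### 3.4 Hard instances

We turn the group system into a *base instance*, using distances 1 and 3 as Guha and Khuller [10] do. The facilities are $G\cup Q$. Each of the $D$ sets of each group $g$ is a client. This client is at distance 1 from $g$ and from its own elements, and at distance 3 from all other facilities. Two distinct facilities, or two distinct clients, are at distance 2. The triangle inequality holds because two steps of length 1 always join points of the same kind.

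In the solution $G$, each facility serves its own $D$ clients at distance 1. Suppose that (2) holds, and that we close $A\subseteq G$ and open $O\subseteq Q$. No client gains, and a client of $g\in A$ whose set misses $O$ pays at least 3. So the service cost rises by at least

$$2D\sum_{g\in A}\big(1-\mathrm{cov}_g(O)\big)\ \ge\ D\big(2(1-\varepsilon)|A|-|O|\big).\tag{6}$$

For $k$-median we add a star on which spare medians can be spent. Let $\lambda=2-4\varepsilon$, so that $1<\lambda<2$. The star has a hub $z$ and $(1-\varepsilon)K$ leaves, all of them facilities. The leaves are at distance $\lambda$ from $z$ and $2\lambda$ from one another. There are $2D$ clients at $z$ and $D$ at each leaf. Every point of the star is at distance 4 from every point of the base instance. The distances remain metric, and (6) remains valid for the base clients. Let

$$S=G\cup\{z\},\qquad k=|G|+1.$$

Suppose the formula is unsatisfiable. Consider a solution that closes $A\subseteq G$ and opens $O\subseteq Q$ together with $r$ leaves. Let $e=1$ if it closes $z$, and $e=0$ otherwise. Then $r=|A|+e-|O|$. The service cost in the star changes by at least $D\lambda(2e-r)$. Adding (6), the total change is at least

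$$D\big(2\varepsilon|A|+(\lambda-1)|O|+\lambda e\big).$$

This is positive unless the solution is $S$ itself. So $S$ is the unique optimum.

Suppose the formula is satisfiable, and take $T$ and $O$ from Lemma 3.1. The part $T\cup\{z\}$ has $K+1$ medians and costs $DK(1+\lambda(1-\varepsilon))$. The set consisting of $O$, the hub and all the leaves also has $K+1$ members, and it serves the same clients at cost $DK$. The ratio is

$$1+(2-4\varepsilon)(1-\varepsilon)\ge3-6\varepsilon.$$

In the first case every procedure stops at $S$. In the second case, no procedure with hereditary gap below $3-6\varepsilon$ does. Since $\varepsilon$ can be arbitrarily small, this and Lemma 2.1 prove our first theorem.

**Theorem 3.2.** *For every $\alpha<3$, given a metric $k$-median instance and a solution $S$, it is NP-hard to distinguish the case that $S$ is the unique optimum from the case that some part and replacement violate (1). Hence, unless P = NP, every procedure has hereditary gap at least 3, and every searchable fixed neighborhood has locality gap at least 3.*

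## 4. UNCAPACITATED FACILITY LOCATION

### 4.1 A local search procedure

Our procedure has two operations. The first adds a facility. The second, Split, drops one facility and opens a set chosen by a variant of the primal-dual algorithm of Jain and Vazirani [14].

Pál, Tardos and Wexler [18] used an operation of this shape for hard capacities. Cohen-Addad et al. [5] ran a dual-fitting algorithm inside a local search for UFL. The new ingredient here is a system of *initial bids*, which makes separate runs for the different clusters combine into one dual solution.

Write $\hat f_o=\delta f_o$. The procedure first looks for an addition that lowers $\Phi$. If there is none, then

$$\sum_{j\in C}(s_j-c_{jo})^+\le\hat f_o\qquad\text{for all }o\in F.\tag{7}$$

As in Gupta and Tangwongsan [11], assign each facility to a nearest member of $S$, with each member of $S$ assigned to itself. Let $F_s$ be the facilities assigned to $s$, and let $r_o=d(o,S)$. The initial bid of client $j$ for facility $o$ is

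$$b_{jo}=(r_o-2c_{jo})^+.$$

Since $r_o\le c_{jo}+s_j$, we have

$$b_{jo}\le(s_j-c_{jo})^+.\tag{8}$$

By (7), the initial bids for $o$ total at most $\hat f_o$. The procedure runs Split$(s)$ of Figure 1 for every $s\in S$. It returns any resulting solution that has smaller $\Phi$, and stops if there is none.

> **Procedure Split$(s)$.**
>
> 1. Give each $j\in N_S(s)$ a value $\alpha_j=0$. For each $o\in F_s$, such a client bids $\max\{b_{jo},\ \alpha_j-3c_{jo}\}$, and every other client bids $b_{jo}$.
> 2. Raise the values of all unfrozen clients of $N_S(s)$ at unit rate, until all are frozen. A facility $o\in F_s$ becomes *tight* at the first time $t_o\ge0$ at which its bids total $\hat f_o$. Client $j$ *freezes* as soon as
>    - (a) $\alpha_j=d(j,S\setminus\{s\})$, or
>    - (b) $\alpha_j-3c_{jo}\ge b_{jo}$ for some tight $o\in F_s$.
> 3. Start with $B=\emptyset$, and scan the tight facilities in nondecreasing order of $\rho_o=\max\{r_o/2,\ t_o/3\}$. Add $o$ to $B$ unless some client has a positive bid both for $o$ and for a member of $B$.
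> 4. Return $(S\setminus\{s\})\cup B$.

**Figure 1: Dropping one facility and opening many.**

By rule (b), the bids for a facility do not change once it is tight, so they never total more than $\hat f_o$. Every client of $N_S(s)$ eventually freezes, since otherwise its bid for $s\in F_s$ would grow without bound. There are polynomially many events at which a bid starts to rise, a facility becomes tight, or a client freezes. Hence Split runs in polynomial time.

### 4.2 The analysis

From now on, $\alpha_j$ is the final value of $j$ in the run for its own cluster.

**Lemma 4.1 (Cost of a split).** *The solution $S'$ returned by Split$(s)$ is nonempty and satisfies*

$$\Phi(S')-\Phi(S)\le\sum_{j\in N_S(s)}(\alpha_j-s_j)-\hat f_s.$$

*Proof.* The bids for a tight facility $o$ are fixed at time $t_o$, when all values are at most $t_o$. So a client with a positive bid for $o$ has $c_{jo}<r_o/2$ or $c_{jo}<t_o/3$. In either case $c_{jo}<\rho_o$. By step 3, it follows that

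$$d(o,B)\le2\rho_o\qquad\text{for every tight }o.\tag{9}$$

Each client has a positive bid for at most one member of $B$. Let $p_j$ be this bid, or 0 if there is none. Then $\sum_jp_j=\sum_{o\in B}\hat f_o$. It therefore suffices to show that $d(j,S')+p_j$ is at most $s_j$ for $j\notin N_S(s)$, and at most $\alpha_j$ for $j\in N_S(s)$.

A client $j\notin N_S(s)$ can keep its old facility if $p_j=0$. If it bids $p_j>0$ for $o\in B$, then $c_{jo}+p_j\le s_j$ by (8).

Now let $j\in N_S(s)$. If $j$ froze by rule (b) because of $o$, then

$$\alpha_j\ge\max\{t_o,\ 3c_{jo},\ c_{jo}+r_o\}.\tag{10}$$

Since $c_{jo}+r_o\ge s_j$, both freezing rules give $\alpha_j\ge s_j$. There are three cases.

- If $j$ bids $p_j>0$ for $o'\in B$, then (8) gives $c_{jo'}+p_j\le\max\{s_j,\ \alpha_j-2c_{jo'}\}\le\alpha_j$.
- If $p_j=0$ and $j$ froze by rule (a), then $d(j,S')\le d(j,S\setminus\{s\})=\alpha_j$.
- If $p_j=0$ and $j$ froze by rule (b) because of $o$, then (9) and (10) give
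$$d(j,S')\le c_{jo}+2\rho_o=\max\{c_{jo}+r_o,\ c_{jo}+2t_o/3\}\le\alpha_j.$$

In particular, every client is at finite distance from $S'$, so $S'\neq\emptyset$. ∎

**Lemma 4.2 (Dual feasibility).** *For every $o\in F$, we have $\sum_{j\in C}(\alpha_j-3c_{jo})^+\le\hat f_o$.*

*Proof.* Let $o\in F_s$. It suffices to show that each term is at most the final bid of $j$ for $o$ in Split$(s)$. This is immediate for $j\in N_S(s)$. For any other client, rule (a) in the run for its own cluster gives $\alpha_j\le c_{js}\le c_{jo}+r_o$. Hence $(\alpha_j-3c_{jo})^+\le b_{jo}$. ∎

Suppose the procedure stops at $S$. Fix a part $T$ and a replacement $O$, and put

$$C_T=\sum_{j\in N_S(T)}s_j,\qquad C_O=\sum_{j\in N_S(T)}d(j,O).$$

No split lowers $\Phi$, so we may sum Lemma 4.1 over $s\in T$. We then apply Lemma 4.2 to each $o\in O$, keeping only the clients of $N_S(T)$ that $o$ serves in the replacement. This gives

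$$\delta f(T)+C_T\le\sum_{j\in N_S(T)}\alpha_j\le\delta f(O)+3C_O.\tag{11}$$

Applying (7) in the same way gives the usual bound on the service cost [15, 3],

$$C_T\le\delta f(O)+C_O.\tag{12}$$

Adding $1/\delta$ times (11) to $1-1/\delta$ times (12), we obtain

$$f(T)+C_T\le\delta f(O)+(1+2/\delta)\,C_O.$$

**Theorem 4.3.** *For metric UFL and every rational $\delta\ge1$, the procedure with additions and splits has hereditary gap at most $\max\{\delta,1+2/\delta\}$. For $\delta=2$ this is 2.*

For comparison, the analysis of adds, drops and swaps in [3] gives $\max\{1+\delta,1+2/\delta\}$.

### 4.3 Tight examples

Take one client, a free facility at distance $\delta$ from it, and a facility of cost 1 at distance 0. All three feasible solutions have $\Phi=\delta$. So every procedure stops at the solution that opens only the free facility. This solution costs $\delta$ and the optimum costs 1, so every gap is at least $\delta$.

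For the other term, take the base instance of Section 3.4, without the star. Give every facility the cost $\lambda D/\delta$, where again $\lambda=2-4\varepsilon$, and let $S=G$.

If the formula is unsatisfiable, then by (6), closing $A\subseteq G$ and opening $O\subseteq Q$ changes $\Phi$ by at least

$$D\big(2(1-\varepsilon)|A|-|O|\big)+\lambda D(|O|-|A|)=D\big(2\varepsilon|A|+(\lambda-1)|O|\big).$$

So $S$ is the unique minimizer of $\Phi$, and every procedure stops at it.

If the formula is satisfiable, the part $T$ and the replacement $O$ of Lemma 3.1 have cost ratio

$$\frac{DK(1+\lambda/\delta)}{DK(1+\varepsilon\lambda/\delta)}.$$

This tends to $1+2/\delta$ as $\varepsilon\to0$. A procedure with hereditary gap below $1+2/\delta$ would therefore decide 3SAT. With Theorem 4.3 and Lemma 2.1, this proves the following.

**Theorem 4.4.** *Assume P ≠ NP, and let $\delta\ge1$ be rational. The least hereditary gap of a procedure for metric UFL with scaling $\delta$ is exactly $\max\{\delta,1+2/\delta\}$. No searchable fixed neighborhood has a smaller locality gap. For $\delta=1$ the value is 3, and adds, drops and swaps attain it.*

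## 5. CONCLUSIONS AND OPEN PROBLEMS

Assuming P ≠ NP, the constant 3 of [3] is the threshold for improving a solution that has a bad part, in both $k$-median and UFL. Scaling the facility costs lowers the hereditary gap for UFL to 2, and no factor $\delta\ge1$ does better.

Three questions remain. For $k$-median, $p$-swaps approach 3, but we do not know whether a single polynomial-time procedure has hereditary gap exactly 3. For UFL, we do not know whether a searchable fixed neighborhood can match the gap of Split at $\delta=2$. Finally, our lower bounds concern improving a given solution. They leave open whether one can compute from scratch, in polynomial time, a $k$-median solution that satisfies (1) for some constant $\alpha<3$.
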